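# Drift Efficient Federated Split Learning: Near-Minimax Server Rates for Smooth Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated split learning (FSL) with auxiliary networks, the server trains on smashed data whose distribution drifts as the clients learn. Mu and Shen bound the squared gradient of the server-side loss by an optimization term plus a term linear in the average drift. We study the best possible dependence on the drift. Suppose that every sample loss is $L$-smooth and $G$-Lipschitz, the initial gap is at most $\Delta$, and each of $T$ rounds delivers $M$ independent samples in mini-batches of at least logarithmic size. Suppose also that the server knows a ranking of the rounds under which their total variation drifts are at most $d_1\le\dots\le d_T$. We give a server that buffers and reweights its uploads and reaches expected squared gradient $\tilde O(G^2\rho^2)$, where
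$$\rho=\max_{0\le k\le T}\min\Big\{d_{k+1},\Big(\frac{\Lambda d_{k+1}}{Mk}\Big)^{1/3}\Big\},\qquad \Lambda=\max\Big\{1,\frac{L\Delta}{G^2}\Big\},\qquad d_{T+1}=1 .$$
The values $d_k$ need not be known. When $L\Delta\ge G^2$, this is the minimax dimension-free rate for every drift profile, up to logarithmic factors.

## I. Introduction

Federated learning [1] trains a model on data that stay with the clients. Split learning [2] lightens the clients' load by moving most layers to a server, and federated split learning (FSL) [3] lets the clients train their layers in parallel. With an auxiliary network at each client [4], no gradients need to be sent back. The CSE-FSL method of Mu and Shen [5] combines this design with a single server-side model and infrequent uploads.

The server in such a system learns from *stale* data, produced by client-side models other than the one it should serve. Following the analysis of decoupled greedy learning [6], Mu and Shen measure this drift in total variation. Their server-side bound is $O(1/\log T)$ plus a weighted average of the drifts. The journal version [7] improves the first term to $O(1/\sqrt T)$. FSL-SAGE [8] obtains an $O(1/\sqrt T)$ rate for the end-to-end loss, using server feedback and a learnability assumption.

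General tools give somewhat more. Without drift, variance reduction attains squared gradient $O(n^{-2/3})$ from $n$ samples [9], which is optimal for mean-squared smooth gradient oracles [10]. With drift, one can train on a window of recent data and pay for its bias, as in learning theory [11], [12]. Regret bounds for non-convex SGD under distribution shift appear in [13]. In these bounds the drift is an additive cost.

This paper shows that stale uploads remain useful even when their bias far exceeds the target accuracy. We propose a drift efficient server, DE-FSL, which uses a few fresher samples to learn weights for many staler ones. For smooth Lipschitz losses and independent mini-batches of at least logarithmic size, it attains the rate in the abstract. For example, if the stale uploads have drift $d$, only about a fraction $d$ of the required samples must be fresh. For $L\Delta\ge G^2$ and sufficiently high dimension, we prove a lower bound that matches up to logarithms for every drift profile. It holds for all servers, whatever their storage and computation.

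The improvement has a price. DE-FSL keeps the communication pattern of CSE-FSL, but it buffers the smashed data. We also require the gradient bound to hold for every sample and parameter, whereas [5] states it in expectation along the iterates.

Section II describes the problem and the existing guarantee. Section III presents DE-FSL and its convergence analysis. Section IV gives examples and Section V concludes. The proofs are in the appendices.

## II. Existing Server-Side Training

### A. The Server-Side Problem

Let $\xi$ denote one sample of smashed data with its label, and let $l(x;\xi)$ be the loss of the server-side model $x$. We write $Pg=\int g\,dP$. Let $P_i^*$ be the law of $\xi$ at client $i$ under a reference client-side model. The server's objective is
$$F_s(x)=P^*l(x;\cdot),\qquad P^*=\frac1N\sum_{i=1}^NP_i^* .$$
In [5] the reference is the optimal client-side model. Our results allow any reference, including the model that is finally deployed.

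In round $t$, client $i$ uploads $b$ samples with law $P_i^t$. A round therefore contains $M=Nb$ samples, and the whole run contains $n=MT$. The clients may have different distributions. The *drift* of round $t$ is
$$d^t=\tfrac12\Big\|\frac1N\sum_iP_i^t-P^*\Big\|_1\in[0,1].$$
It is at most half the client average of the distances $d^t_{c,i}$ used in [5].

### B. CSE-FSL

The CSE-FSL server takes one SGD step per upload. With learning rates $\eta_t$, initial gap $\Delta$, smoothness $L$ and gradient bound $G$, Proposition 2 of [5] bounds a weighted average of $\mathbb E\|\nabla F_s\|^2$ by
$$O\bigg(\frac{\Delta/N+LNG^2\sum_t\eta_t^2}{\sum_t\eta_t}+G^2\,\frac{\sum_t\eta_t\,\frac1N\sum_id^t_{c,i}}{\sum_t\eta_t}\bigg).\tag{1}$$

### C. The Cost of Drift

Suppose the rounds are ranked so that their drifts are at most $d_1\le\dots\le d_T$, and put $\Lambda=\max\{1,L\Delta/G^2\}$. A stronger baseline than (1) runs a variance-reduced method on the mixture of the best $k$ rounds. Its bound is of order
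$$G^2\min_{1\le k\le T}\Big\{d_k^2+\big(\Lambda/(Mk)\big)^{2/3}\Big\}.\tag{2}$$
To certify gradient norm $G\epsilon$, this baseline needs $\Lambda/\epsilon^3$ samples, *all* with drift at most $\epsilon$. We now remove that requirement.

## III. Drift Efficient Federated Split Learning

In describing the method we rescale so that $G=L=1$. The initial gap is then at most $\Lambda$. We put $\ell=\log(3n)$, and $C_0,C_1,C_2$ are sufficiently large absolute constants.

### A. Reweighting

The basic component estimates $(P-P')g$ for adaptively chosen vector-valued functions $g$, called *queries*. Its parameters are $\epsilon\le D\le2$, where $D\ge\|P-P'\|_1$. Each query has a known *width* $w(g)\in[\epsilon,1]$ with $\sup_\xi\|g(\xi)\|\le w(g)$. Define
$$H(u)=2\log(1+D\cosh u),\qquad V=8D+2D\log(2/D).$$
The estimator maintains a score $\theta(\xi)$, initially zero and carried from one query to the next. Its residual is the signed measure
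$$R_\theta=P-P'-H'(\theta)(P+P').$$
A query $g$ is answered as follows.

1. Draw a block of $\lceil C_0\ell\rceil$ standard Gaussian vectors $\zeta$. For each, form the two functions $\psi=\pm\langle\zeta,g\rangle/\sqrt{C_0\ell}$, clipped to $[-1,1]$. Test on a holdout set whether $R_\theta\psi$ is *high* (at least $\epsilon$) or *low* (at most $2\epsilon$), using Lemma 1 of Appendix A.
2. At the first high answer, replace $\theta$ by $\theta+\epsilon\psi/(2V)$ and return to 1.
3. If every answer in the block is low, take $\lceil Vw(g)/\epsilon^2\rceil$ unused pairs $(\xi,\xi')\sim P\otimes P'$. Return the average of $H'(\theta(\xi))g(\xi)+H'(\theta(\xi'))g(\xi')$.

The weights have second moment $\tilde O(D)$, so each answer uses up few samples. The update follows private multiplicative weights [14], which has been extended to vector queries in [15]. The test is a reusable holdout [16]. Here these ideas are applied to the difference of two unknown distributions, with no bound on their density ratio.

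### B. DE-FSL

The clients train as in CSE-FSL. The server knows $L,G,\Delta$ and a ranking of the rounds, for instance newest first.

**Step 1: pooling.** For each $j\ge0$ with $2^{j+1}-1\le T$, pool $j$ consists of the rounds ranked $2^j,\dots,2^{j+1}-1$. It has $n_j=M2^j$ samples, and we call its mixture law $P_j$. Draw $3\lfloor n_j/24\rfloor$ samples from it, each time choosing an upload uniformly and taking its next unused sample. Split the draws into three equal parts. If an upload runs out, return the initial model $x_0$.

**Step 2: multilevel estimation.** For a guess $r\in\{1,\frac12,\frac14,\dots\}$, set
$$\epsilon=C_1r\ell^{3/2},\qquad\gamma=C_2\epsilon\ell^3 .$$
Let $j_0$ be the first pool with $n_j\ge\Lambda/(4r^2)$, and $j_1$ the first with $n_j\ge\Lambda/(4r^3)$. Skip the guess if $j_1$ does not exist or $\gamma>1$. As in multilevel Monte Carlo [17], answer a query through
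$$P_{j_0}g=\sum_{j=j_0}^{j_1-1}(P_j-P_{j+1})g+P_{j_1}g.\tag{3}$$
Each difference has its own estimator from Section III-A, with $D=D_j=\min\{2,24n_jr^2\epsilon/\Lambda\}$. The last term is a plain average of $\lceil w(g)/\epsilon^2\rceil$ unused samples. A pool appears in at most two terms, which use its first two parts.

**Step 3: model update.** Let $v_0$ be the answer to $\nabla l(x_0;\cdot)$, of width 1. For $k\ge1$, let $k'$ be $k$ with its lowest nonzero binary digit set to zero. Put
$$x_k=x_{k-1}-\gamma\frac{v_{k-1}}{\|v_{k-1}\|},\qquad v_k=v_{k'}+2\,\mathrm{Answer}\Big(\frac{\nabla l(x_k;\cdot)-\nabla l(x_{k'};\cdot)}2\Big),$$
where the query has width $\min\{1,\gamma(k-k')\}$. This is the tree form [18] of SPIDER [9]. The first $x_k$ with $\|v_k\|\le2\gamma$ becomes a candidate. Abandon the guess if it exceeds $2\Lambda/\gamma^2$ steps, its samples, or a holdout budget. Different guesses may reuse the same samples.

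**Step 4: selection.** Add $x_0$ to the candidates. For a candidate $x$, let $u_j(x)$ be its average gradient on the third part of pool $j$, or zero if that part is empty. Put $s_j=C_0\sqrt{\ell/n_j}$. Following Lepskii's method [19], which [12] parallels for drift, let $\hat\jmath(x)$ be the largest $j$ with $\|u_j(x)-u_i(x)\|\le2s_i$ for all $i\le j$. Return the candidate $\hat x$ that minimizes $\|u_{\hat\jmath(x)}(x)\|$.

The scores are needed only on buffered samples, and the number of gradient evaluations is polynomial in $n$.

### C. Convergence Analysis

**Assumption 1.** Every $l(\cdot;\xi)$ is $L$-smooth, and $F_s(x_0)-\inf F_s\le\Delta$.

**Assumption 2.** $\|\nabla l(x;\xi)\|\le G$ for all $x$ and $\xi$.

**Assumption 3.** The $n$ uploaded samples are independent, with the laws of Section II-A.

**Assumption 4.** The round ranked $k$ has drift at most $d_k$, where $0\le d_1\le\dots\le d_T\le1$.

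Assumption 3 holds, conditionally on the client-side training, when uploads are drawn with replacement and independently of the training batches. Assumption 4 does not ask the drift to vanish. Set $d_{T+1}=1$ and
$$\rho=\max_{0\le k\le T}\min\Big\{d_{k+1},\Big(\frac{\Lambda d_{k+1}}{Mk}\Big)^{1/3}\Big\},\tag{4}$$
where the term $k=0$ is $d_1$. Below, $c$ and $C$ are positive absolute constants.

**Proposition 1.** *Under Assumptions 1–4, if $b\ge2\log n$, then DE-FSL satisfies, in every dimension,*
$$\mathbb E\|\nabla F_s(\hat x)\|^2\le C\,G^2\rho^2\log^9(3n).$$

Splitting the maximum in (4) at any $k\ge1$ gives $\rho\le\max\{d_k,(\Lambda/(Mk))^{1/3}\}$. Thus Proposition 1 is never worse than (2), up to logarithms, and Section IV shows that it can be polynomially better.

If no ranking is available, the whole run can be treated as one round. The bound becomes $\tilde O\big(G^2\bar d^{\,2}+G^2(\Lambda/n)^{2/3}\big)$, where $\bar d$ is the average drift. Even then, the drift enters quadratically, where it enters (1) linearly.

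**Proposition 2.** *Let $L\Delta\ge G^2$. For all $N,b,T$ and all $0\le d_1\le\dots\le d_T\le1$, there are a loss on a finite-dimensional space and a finite family of instances satisfying Assumptions 1–4 with the following property. Every randomized function $\hat x$ of the $n$ uploaded samples has, on some instance,*
$$\mathbb E\|\nabla F_s(\hat x)\|^2\ge c\,G^2\rho^2/\log^5(3n).$$

A server that holds $\xi$ knows the entire function $l(\cdot;\xi)$. This is the global oracle of [20], to which the lower bounds of [10] do not apply. We therefore construct the hard instance in full.

## IV. Examples

We evaluate (4) for three profiles, assuming $n\ge\Lambda$.

**Constant drift.** If $d_k=d$ for all $k\le T$, then $\rho^2\asymp d^2+(\Lambda/n)^{2/3}$.

**A few fresh rounds.** Suppose that rounds containing $m<n$ samples have no drift and the others have drift $d$. Then
$$\rho^2\asymp\min\{d^2,(\Lambda d/m)^{2/3}\}+(\Lambda/n)^{2/3}.$$
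Up to logarithms, gradient norm $G\epsilon$ with $\epsilon\ll d$ is reached with $\Lambda/\epsilon^3$ samples, of which only $d\Lambda/\epsilon^3$ are fresh. When $L\Delta\ge G^2$, Proposition 2 shows that more stale data cannot lower this fresh count by more than logarithmic factors.

**Clients that keep moving.** Take the final client-side model as the reference, and let the distribution move by at most $\nu\le1$ per round. Then $d_k=\min\{1,\nu(k-1)\}$ and
$$\rho^2\asymp\min\big\{1,\ \big(\Lambda(\nu+1/T)/M\big)^{2/3}\big\}.$$
When the best window length lies between 1 and $T$, the bound (2) is of order $G^2(\Lambda\nu/M)^{1/2}$. The exponent thus improves from $1/2$ to $2/3$.

## V. Conclusion

Under Assumptions 1–4, with mini-batches of at least logarithmic size and $L\Delta\ge G^2$, the minimax dimension-free squared gradient of the server is $G^2\rho^2$ up to logarithms. It is attained by reweighting stale uploads. We have not determined the optimal rate for $L\Delta<G^2$, in moderate dimension, or for servers that cannot buffer smashed data.

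## Appendix A: Proof of Proposition 1

We take $G=L=1$. The symbol $\lesssim$ hides absolute constants. We use the vector Bernstein inequality [21]: for i.i.d. Euclidean vectors with $\|X\|\le a$ and $\mathbb E\|X\|^2\le\sigma^2$, an average of $m$ copies deviates from its mean by $O\big(\sigma\sqrt{\log(2/\beta)/m}+a\log(2/\beta)/m\big)$ with probability at least $1-\beta$.

The first lemma is known. We recall how it follows from two published theorems.

**Lemma 1.** *Let $\epsilon,\beta\in(0,\frac12)$ and $k\ge B\ge1$. With $m=O\big(\sqrt B\,\epsilon^{-2}\log^{3/2}(k/(\epsilon\beta))\big)$ i.i.d. samples from $P$, one can answer up to $k$ adaptively chosen functions $\psi$ with values in $[-1,1]$, stopping after $B$ high answers, with the following guarantee. With probability at least $1-\beta$, every high answer has $P\psi\ge\epsilon$ and every low answer has $P\psi\le2\epsilon$.*

*Proof.* Put $\epsilon_0=\epsilon/144$ and $\delta_0=\epsilon_0\beta/(2k)$. Run the sparse vector algorithm on the empirical means, with threshold $3\epsilon/2$. It is $(\epsilon_0,\delta_0)$-differentially private with Laplace noise of scale $O\big(\sqrt{B\log(1/\delta_0)}/(m\epsilon_0)\big)$ [22, Thm. 3.25]. All the noise values are at most $\epsilon/8$ in magnitude with probability at least $1-\beta/2$.

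Each $\psi$ is a post-processing of this algorithm. By [23, Thm. 7.2], if $\epsilon_0<1/3$, $\delta_0<\epsilon_0/4$ and $m\ge\epsilon_0^{-2}\log(4\epsilon_0/\delta_0)$, the empirical and true means of such a $\psi$ differ by $36\epsilon_0$ or more with probability at most $\delta_0/\epsilon_0$. A union bound finishes the proof. ∎

**Lemma 2.** *Suppose $\|P-P'\|_1\le D$ and the widths of the queries sum to at most $S$, where $1/\epsilon\le S\le4n$. With probability at least $1-n^{-2}$, the estimator of Section III-A answers every query with error $O(\epsilon\ell)$ and uses $O(DS\ell^{5/2}/\epsilon^2)$ pairs.*

*Proof.* **Number of updates.** Differentiation and $x/(1+x)\le\log(1+x)$ give $|H'|\le\min\{2,H\}$ and $H''\le H$. Hence $H(u+v)\le e^{|v|}H(u)$, and
$$H(u+v)\le H(u)+H'(u)v+H(u)v^2\qquad(|v|\le\tfrac12).\tag{5}$$
Also $|u|\le H(u)/2+\log(2/D)$.

Write $\mu=P+P'$ and $P-P'=s\mu$, so that $|s|\le1$ and $\mu|s|\le D$. The potential $\Phi(\theta)=\mu[H(\theta)-s\theta]$ satisfies
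$$\Phi(0)\le4D,\qquad\Phi(\theta)\ge\tfrac12\mu H(\theta)-D\log(2/D).$$
As long as $\Phi(\theta)\le\Phi(0)$, it follows that
$$\mu H(\theta)\le V,\qquad\Phi(0)-\Phi(\theta)\le V/2.\tag{6}$$
If $R_\theta\psi\ge\epsilon$, then by (5) and (6) the update lowers $\Phi$ by at least $\epsilon^2/(2V)-\epsilon^2/(4V)$. So when the tests are correct, (6) always holds and there are at most $2V^2/\epsilon^2$ updates.

**The tests.** The number $R_\theta\psi$ is the mean under $P\otimes P'$ of
$$(1-H'(\theta(\xi)))\psi(\xi)-(1+H'(\theta(\xi')))\psi(\xi')\in[-6,6].$$
Apply Lemma 1 to one sixth of this function, with accuracy $\epsilon/6$, $B=\lfloor2V^2/\epsilon^2\rfloor+1$ and $\beta=n^{-2}/4$. There are at most $S/\epsilon+B$ blocks, which is polynomial in $n$. The holdout has size $O(V\ell^{3/2}/\epsilon^3)$.

**Bias.** Let $a=\sqrt{C_0\ell}$. Since $|R_\theta|\le3\mu$, clipping changes $R_\theta\langle\zeta,g\rangle$ by at most $6e^{-a^2/2}$ in expected absolute value. By Markov's inequality and a union bound, this change is at most $\epsilon$ in every test, except with probability $n^{-2}/4$.

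Each $\zeta$ satisfies $|\langle\zeta,R_\theta g\rangle|\ge\|R_\theta g\|/2$ with probability at least $1/2$. So every block contains such a $\zeta$, except with probability $n^{-2}/4$. On these events, a block with only low answers has $\|R_\theta g\|\le2(2a\epsilon+\epsilon)\lesssim\epsilon\ell$.

**Sampling error.** Given the past, the vectors averaged in item 3 are i.i.d. with mean $(P-P')g-R_\theta g$. Their norm is at most $4w(g)$. By (6) and $H'^2\le2H$, their second moment is at most $4Vw(g)^2$. Bernstein's inequality bounds all the sampling errors by $O(\epsilon\ell)$, except with probability $n^{-2}/4$.

These averages use at most $2VS/\epsilon^2$ pairs. Since $V\lesssim D\ell$ and $S\ge1/\epsilon$, the sample bound follows. ∎

*Proof of Proposition 1.* Let $r\in[\rho,2\rho)$ be a dyadic guess. If its $\gamma$ exceeds 1, the claim follows from $\|\nabla F_s\|\le1$. Assume otherwise. Then $\rho<1$, and the term $k=T$ of (4) gives $n\ge\Lambda/\rho^3$. The last pool has more than $n/4$ samples, so $j_1$ exists.

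**Pooling.** If every upload held infinitely many samples, the draws from pool $j$ would be i.i.d. from $P_j$. A given upload is requested more than $b$ times with probability at most $(e/8)^b\le n^{-2}$. We may therefore treat the draws as i.i.d., at a cost of $1/n$ in probability.

Let $\delta_j=\frac12\|P_j-P^*\|_1$. The term $k=2^{j+1}-2$ of (4) gives
$$\delta_0\le\rho,\qquad\delta_j\le\max\{\rho,\ 2n_j\rho^3/\Lambda\}.\tag{7}$$

**The guess $r$ succeeds.** Either $j_0=0$ or $n_{j_0}<\Lambda/(2r^2)$. In both cases (7) gives $\delta_{j_0}\le r$. For $j\ge j_0$ it gives $\delta_j\le4n_jr^3/\Lambda$. Hence $\|P_j-P_{j+1}\|_1\le D_j$, and also $D_j\ge\epsilon$.

There are at most $K=2\Lambda/\gamma^2\le8n$ steps. The widths sum to at most $1+\gamma K(1+\log_2K)$. For large $C_2$, this is at most $S:=\Lambda/\epsilon\le4n$. By Lemma 2, difference $j$ uses
$$O(D_jS\ell^{5/2}/\epsilon^2)=O(n_j\ell^{5/2}r^2/\epsilon^2)=O(n_j/C_1^2)$$
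pairs. The last term of (3) uses at most $2\Lambda/\epsilon^3\le8n_{j_1}/C_1^3$ samples, and it has error $O(\epsilon\ell)$ by Bernstein's inequality. For large $C_1$, the samples suffice.

Each answer has $O(\ell)$ terms, and each $v_k$ is a sum of $O(\ell)$ answers. With probability $1-O(1/n)$, therefore,
$$\|v_k-\nabla F_s(x_k)\|\le O(\epsilon\ell^3)+2\delta_{j_0}\le\gamma\quad\text{for all }k.$$
A step with $\|v_k\|>2\gamma$ lowers $F_s$ by at least $\gamma(\|v_k\|-\gamma)-\gamma^2/2\ge\gamma^2/2$. So the run stops within $K$ steps, at a candidate with gradient norm at most $3\gamma\lesssim\rho\ell^{9/2}$.

**Selection.** The $O(\ell)$ candidates are independent of the third parts. With probability at least $1-1/n$, every $u_j(x)$ is within $s_j/2$ of $P_j\nabla l(x;\cdot)$.

Let $j^*$ be the last pool with $n_j\le\rho^{-2}$, or 0 if there is none. Then $n_{j^*}\ge\rho^{-2}/4$, and $\delta_i\le2\rho$ for $i\le j^*$ by (7). If $j^*>0$, the bias of each $u_i$ with $i\le j^*$ is at most $4\rho\le s_i/2$. So $j^*$ passes the test of Step 4, as it does trivially when $j^*=0$. Hence $\hat\jmath(x)\ge j^*$, and
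$$\|u_{\hat\jmath(x)}(x)-\nabla F_s(x)\|\le\tfrac52s_{j^*}+4\rho\lesssim\rho\sqrt\ell .$$
Thus $\|\nabla F_s(\hat x)\|\lesssim\rho\ell^{9/2}$ with probability $1-O(1/n)$. The failure event adds $O(1/n)\lesssim\rho^2$ to the expectation. ∎

## Appendix B: Proof of Proposition 2

We need a hard instance whose depth $J$ can be much larger than its Lipschitz constant.

**Lemma 3.** *Let $m\ge1$ be an integer and $\kappa\ge2$. Put $J=\lceil m/\kappa^2\rceil+C_3$, where $C_3$ is a large absolute integer. There are a loss $f(x;\xi)$ on a finite-dimensional space and finitely many laws $P_\pi$ such that, with $F_\pi=P_\pi f$:*

1. *every $f(\cdot;\xi)$ is $C\kappa$-Lipschitz and $C\kappa$-smooth;*
2. *$F_\pi(0)-\inf F_\pi\le CJ$;*
3. *for uniformly random $\pi$, every estimator based on $m$ samples from $P_\pi$ has $\|\nabla F_\pi(\hat x)\|\ge c(\log J)^{-5/2}$ with probability at least $1/2$.*

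*Proof of Proposition 2.* Let $k$ attain the maximum in (4), and put $d=d_{k+1}>0$. Apply Lemma 3 with
$$m=\lfloor2Mkd\rfloor+1,\qquad\kappa=2+(Mkd^2/\Lambda)^{1/3}.$$
Then $d/\kappa\gtrsim\rho$, $J\lesssim\kappa\Lambda/d$ and $J\lesssim n$. Add a symbol $\emptyset$ with zero loss. For a large constant $C'$, define
$$l(x;\xi)=\frac{G^2}{C'\kappa L}f(Lx/G;\xi),\qquad P^*=(1-d)\delta_\emptyset+dP_\pi,\qquad x_0=0.$$
These losses are $G$-Lipschitz and $L$-smooth. The gap is $O(dG^2J/(C'\kappa L))$, which is at most $\Delta$ because $\Lambda=L\Delta/G^2$.

In the rounds ranked $1,\dots,k$, every client samples from $P^*$. In the other rounds, every client sends $\emptyset$, as a client-side model with constant output would. Those rounds have drift $d$, so Assumption 4 holds.

By Markov's inequality, with probability at least $1/2$ at most $m$ samples differ from $\emptyset$. Their positions are independent of $\pi$ and of their values. By Lemma 3, with probability at least $1/4$,
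$$\|\nabla F_s(\hat x)\|\gtrsim\frac{dG}{\kappa(\log J)^{5/2}}\gtrsim\frac{G\rho}{\log^{5/2}(3n)}.$$
This proves the bound on average over $\pi$, and hence for some $\pi$. ∎

## Appendix C: Proof of Lemma 3

The samples will reveal hidden labels everywhere except on a set of exponentially small measure. A clock variable $t$ magnifies errors by $e^t$, so that stationarity requires knowing labels on that set. We realize the magnified geometry in Euclidean space with the square-root weights of Bourgain's tree embedding [24].

Notation is local to this appendix. We fix absolute constants $K$ (large), $\delta$ (small), $A$ (large) and $C_3$ (large), in this order. Until Step 6, hidden constants do not depend on them. We then choose $E$ (large), $\eta$ (small) and $W$ (large), in this order, depending on $m$ and $\kappa$.

### Step 1: the samples

Let $p=\kappa^{-2}$, and give $\Omega=\{0,1\}^E$ the product Bernoulli$(p)$ measure $\mu$. Functions on $\Omega$ carry the $L^2(\mu)$ norm. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $m$. Let $\mathsf E_i$ average out coordinate $i$, and define
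$$(B_i\sigma)(a)=\frac{a_i}p(\mathsf E_i\Pi\sigma)(a),\qquad\bar B=\frac1E\sum_iB_i .$$
Since $\mathsf E_i\Pi\sigma$ does not depend on $a_i$, we have $\|B_i\|\le\kappa$. Moreover,
$$\|\bar B-\Pi\|\le m/E+\kappa\sqrt{(m+1)/E}.\tag{8}$$

To see this, let $e_i=(a_i-p)/\sqrt{p(1-p)}$, with orthonormal products $e_S$. Then $a_i/p=1+\sqrt{(1-p)/p}\,e_i$. Write $\Pi\sigma=\sum_{|S|\le m}c_Se_S$. The average of the $\mathsf E_i$ multiplies $c_S$ by $1-|S|/E$. The average of $e_i\mathsf E_i\Pi\sigma$ has coefficients $E^{-1}\sum_{i\in S}c_{S\setminus i}$. By Cauchy–Schwarz, its squared norm is at most $(m+1)\|\sigma\|^2/E$. This proves (8).

The hidden parameter is a labeling $\pi:\Omega\to[W]$. A sample from $P_\pi$ consists of:

- a uniform index $i\in[E]$, together with $\pi(a)$ for all $a$ with $a_i=1$;
- for every $a\in\Omega$, a list $\mathcal L_a$ that contains $\pi(a)$, and contains each other label independently with probability $\eta$.

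For $y:\Omega\to\mathbb R^W$, write $y^\pi(a)=y(a)_{\pi(a)}$.

### Step 2: the potential

For $z\ge0$, let $q(z,s)=(s-z^2/s)^2$ if $s>z$, and $q(z,s)=0$ otherwise. With $z=\|u_+\|$, this is a positively 2-homogeneous function of $(u,s)$. On $\{s>z\}$,
$$\nabla_uq=-4(1-z^2/s^2)u_+,\qquad\partial_sq=2s(1-z^4/s^4).\tag{9}$$
These expressions have bounded derivatives in $(u_+,s)$ and vanish on the boundary. The same is true of $\sqrt q$. So $\nabla q$ and $\sqrt q$ are Lipschitz with absolute constants. Writing $q_s,q_z$ for the partial derivatives of $q(z,s)$, we have
$$s\le z+\sqrt q,\qquad2\sqrt q\le q_s\le4\sqrt q,\qquad-q_z\ge\tfrac12\min\{z,q_s\}.\tag{10}$$
For the last inequality, $-q_z\ge2\sqrt q$ when $z\ge s/2$, and $-q_z\ge3z$ otherwise.

The variables are as follows.

- The clock is $t\in\mathbb R$, and $\lambda=e^t$.
- $Y=(y,\tau)$, where $y:\Omega\to\mathbb R^W$ and $\tau\in\ker\Pi$. It ranges over the unit ball $\mathbb B$.
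- $\omega=(g,\sigma)$, where $g:\Omega\to\mathbb R^W$ and $\sigma:\Omega\to\mathbb R$.

Let $\bar\omega=(\bar g,\bar\sigma)$ be $\omega$ times a fixed smooth radial cutoff with values in $[0,1]$, equal to 1 for $\|\omega\|\le1$ and to 0 for $\|\omega\|\ge2$. Put
$$u=\lambda y+\bar g,\qquad s=\lambda(\tau+\delta)-\bar\sigma,\qquad z(a)=\big\|(u(a)|_{\mathcal L_a})_+\big\|,$$
$$Q=\int q(z,s)\,d\mu+\lambda^2\|y_-\|^2,\qquad h_{\mathcal L}(t,Y,\omega)=-t+\log(1+Q).$$
Let $h_\pi$ be the same function for the singleton lists $\{\pi(a)\}$.

By homogeneity, $Q(t+t_1,Y,\bar\omega)=e^{2t_1}Q(t,Y,e^{-t_1}\bar\omega)$. In particular,
$$\partial_tQ=2Q-\langle\nabla_{\bar\omega}Q,\bar\omega\rangle.\tag{11}$$
In the variables $(\lambda Y,\bar\omega)$, both $\sqrt Q$ and $\nabla Q$ are Lipschitz, and $\|\nabla Q\|\lesssim\sqrt Q$. This yields three facts.

**(H1)** The map $(t_1,X,\omega)\mapsto h_{\mathcal L}(t+t_1,Y+X/\lambda,\omega)$, for $|t_1|\le1$, has a bounded and Lipschitz gradient, with absolute constants.

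**(H2)** $|h_{\mathcal L}(t,Y,\omega)-h_{\mathcal L}(t,Y',\omega)|\lesssim\log(1+\lambda\|Y-Y'\|)$.

**(H3)** At any fixed $(t,Y,\omega)$ with $t\le J$, the gradients of $h_{\mathcal L}$ and $h_\pi$ in the coordinates of (H1) differ by $O(\sqrt\eta\,e^J)$ in expected norm.

For (H3), observe from (9) that passing to singleton lists has the same effect on $q$ and $\nabla q$ as zeroing the entries of $u$ at the false listed labels. Those entries have expected squared norm at most $\eta\|u\|^2$. The bound does not depend on $W$.

### Step 3: stationary points of the potential

Let $\mathrm{Hub}(v)$ equal $v^2/2$ on $[0,1]$ and $v-1/2$ for $v\ge1$. Put $\chi=\sqrt{\log J}$ and
$$\mathrm{pen}(t)=A^2\chi\,\mathrm{Hub}\big((t-J+1)_+\big).$$

**Claim.** *Suppose that $(t,Y,\omega)$ satisfies*

- **(S1)** $|\partial_th_\pi+\mathrm{pen}'(t)|\le\delta$;
- **(S2)** $\langle\nabla_Yh_\pi,Y^*-Y\rangle\ge-\delta$ *for all $Y^*\in\mathbb B$ with $\lambda\|Y^*-Y\|\le1$*;
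- **(S3)** $\big\|\nabla_\omega\big[h_\pi+K\,\mathrm{Hub}(\|\omega\|)-\langle\bar g^\pi,\Pi\bar\sigma\rangle\big]\big\|\le\delta$.

*Then $\|\omega\|\le1$, $Q\le2$ and $t\ge J-1$, where $Q$ is formed with the singleton lists.*

*Proof.* By (S3), $\|\omega\|\lesssim1/K$, so $\bar\omega=\omega$. By (11),
$$\partial_th_\pi=\frac{Q-1}{Q+1}+O(1/K).$$
Since $\mathrm{pen}'\ge0$, (S1) gives $Q\le2$. Suppose that $t<J-1$. Then (S1) also gives $Q\ge1/2$, and hence $\lambda\gtrsim1$.

Let $\Gamma=\lambda^{-1}\nabla_YQ$. We have $\partial_tQ=\lambda\langle\Gamma,Y\rangle+\lambda\delta\int q_s\,d\mu$, and this is nonnegative by (11). Thus $\langle\Gamma,Y\rangle\ge-O(\delta)$. For a unit vector $X$, apply (S2) to
$$Y^*=Y+\min\{1,1/(2\lambda)\}(X-Y).$$
This gives $\langle\Gamma,X\rangle\ge\langle\Gamma,Y\rangle-O(\delta)$, and so $\|\Gamma\|\lesssim\delta$.

The $\tau$-part of $\Gamma$ is $(I-\Pi)q_s$. The $y$-part is the sum of two nonpositive terms: $q_z$ placed at the true labels, and $-2\lambda y_-$. Therefore
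$$\|q_z\|+\lambda\|y_-\|+\|(I-\Pi)q_s\|\lesssim\delta.\tag{12}$$
It follows that $\int q\,d\mu\ge1/4$, so $\|q_s\|\ge1$ by (10).

By (12), the $\sigma$-part and the $g^\pi$-part of (S3) read
$$K\sigma=\frac{q_s}{1+Q}+\Pi g^\pi+O(\delta),\qquad Kg^\pi=\Pi\sigma+O(\delta),$$
with errors in $L^2(\mu)$. The second equation gives $\Pi g^\pi=g^\pi+O(\delta)$. Applying $\Pi$ to the first and substituting yields
$$g^\pi=\frac{q_s}{(1+Q)(K^2-1)}+O(\delta).$$
Now $z=(\lambda y^\pi+g^\pi)_+\ge g^\pi-\lambda y_-^\pi$. Hence $z\ge q_s/(3K^2)$ up to an error of norm $O(\delta)$. By (10), $\|q_z\|\ge1/(6K^2)-O(\delta)$. This contradicts (12) for small $\delta$. ∎

### Step 4: the Euclidean loss

On the ball of radius $e^J$ in $Y$-space, choose a smooth finite-dimensional map $\varphi$ with
$$\|\varphi\|,\ \|D\varphi\|,\ \|D^2\varphi\|\lesssim1,\qquad\|\varphi(X)-\varphi(X')\|\asymp\min\{1,\|X-X'\|\}.$$
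Random Fourier features [25] provide one. Take $\varphi(X)=k^{-1/2}(e^{\mathrm i\langle\zeta_j,X\rangle})_{j\le k}$ with standard Gaussian $\zeta_j$ and $k$ large. Convergence of the empirical second and fourth moments gives the derivative bounds and the estimate at small distances. At the other distances, $\|\varphi(X)-\varphi(X')\|^2$ converges uniformly to $2-2e^{-\|X-X'\|^2/2}$.

With $\alpha(v)=(1+v_+^2)^{1/4}-1$, define
$$\Phi_t(Y)=\Big(\frac{e^t}{1+e^t}Y,\ \big(\alpha(t-j)\varphi(e^jY)\big)_{j=0}^J\Big).$$
For $v>0$ we have $\alpha\le\sqrt v$, $0\le\alpha'\lesssim(1+v)^{-1/2}$ and $|\alpha''|\lesssim(1+v)^{-3/2}$. Summing over $j$ gives
$$\|\partial_t\Phi\|\lesssim\chi,\quad\|\partial_t^2\Phi\|\lesssim1,\quad\|D_Y\Phi\|+\|D_Y\partial_t\Phi\|\lesssim\lambda,\quad\|D_Y^2\Phi\|\lesssim\lambda^2,\tag{13}$$
where the second bound holds almost everywhere. For $t\le J$, the distance $R(Y,Y')=\|\Phi_t(Y)-\Phi_t(Y')\|$ satisfies
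$$R\asymp\log(1+\lambda\|Y-Y'\|),\qquad\partial_t(R^2)\gtrsim\frac{R^2}{1+R}.\tag{14}$$

To check (14), put $\varrho=\lambda\|Y-Y'\|\le2e^t$. The block with $v=t-j$ contributes $\asymp\alpha(v)^2\min\{1,\varrho^2e^{-2v}\}$ to $R^2$, and summing gives the upper bound. Every block contributes nonnegatively to $\partial_t(R^2)$. For $t\le2$, the linear block gives both lower bounds. For $t>2$, use $\alpha(v)^2\asymp v$ and $\alpha\alpha'\asymp1$ on $v\ge1$. A block with $v\in[1,2]$ handles bounded $\varrho$, and the blocks with $1\le v\le\log\varrho-1$ handle large $\varrho$.

The model parameter is $x=(t,w,\omega)$, where $w$ lies in the target space of $\Phi$. Let $\Psi(v)=\sqrt{1+\|v\|^2}$, and define
$$U_{\mathcal L}(x;Y)=h_{\mathcal L}(t,Y,\omega)+A\Psi(w-\Phi_t(Y)),$$
$$\tilde U_{\mathcal L}(x)=\max_{x'}\Big[\min_{Y\in\mathbb B}U_{\mathcal L}(x';Y)-\tfrac12(A\chi)^4\|x'-x\|^2\Big].$$
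By (H1) and (13), each $U_{\mathcal L}(\cdot;Y)$ is $O(A\chi)$-Lipschitz and $O(A\chi^2)$-smooth. The minimum over $Y$ is therefore Lipschitz and semiconcave with these constants.

The maximum over $x'$ is the Lasry–Lions regularization [26]. Its objective is strongly concave, and its maximizer satisfies $\|x'-x\|\lesssim(A\chi)^{-3}$. The function $\tilde U_{\mathcal L}$ is $O(A\chi)$-Lipschitz. It is both $(A\chi)^4$-semiconvex and $(A\chi)^4$-semiconcave, hence $(A\chi)^4$-smooth. Its gradient at $x$ is a supergradient of the minimum at $x'$. By Danskin's theorem, this gradient is a convex combination of vectors $\nabla_xU_{\mathcal L}(x';Y)$ over minimizers $Y$.

Finally, set
$$f_0(x;\xi)=\tilde U_{\mathcal L}(x)+\mathrm{pen}(t)+K\,\mathrm{Hub}(\|\omega\|)-\langle\bar g^\pi,B_i\bar\sigma\rangle,\qquad F=P_\pi f_0 .$$
This loss depends on $\pi$ only through the sample, because $B_i\bar\sigma$ vanishes where $a_i=0$.

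### Step 5: stationary points of the loss

Let $Y_0=Y_0(x)$ be a measurably chosen minimizer of $\|w-\Phi_t(Y)\|$ over $\mathbb B$, and let $r$ be the minimum value. Suppose that
$$\|\nabla F(x)\|\le1/(A\chi).\tag{15}$$
We show that $(t,Y_0,\omega)$ satisfies (S1)–(S3).

First, $t\le J$, since beyond $J$ the slope of $\mathrm{pen}$ dominates the Lipschitz constant of $\tilde U_{\mathcal L}$. By Step 4, $\mathbb E\nabla\tilde U_{\mathcal L}(x)=\mathbb E\nabla_xU_{\mathcal L}(x';Y)$ for a random triple $(\mathcal L,x',Y)$ in which $Y$ is a minimizer at $x'$. Replacing $x'$ by $x$ changes values by $O(A^{-2})$ and gradients by $O(A^{-2}/\chi)$.

Put $v=w-\Phi_t(Y)$. Comparing $Y$ with $Y_0$, and using (H2) and (14), gives
$$\Psi(v)-\sqrt{1+r^2}\lesssim R(Y,Y_0)/A+A^{-3}.\tag{16}$$
Here $R(Y,Y_0)\le2\|v\|$. If $\|v\|\ge2r$, the left side is $\gtrsim\min\{\|v\|^2,\|v\|\}$. Therefore
$$r\le\|v\|\le2r+O(1/A).\tag{17}$$

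**The distance $r$ is small.** Let $Z=A\,\mathbb E[1/\Psi(v)]\asymp A/(1+r)$. Let $\tilde{\mathbb E}$ be the expectation reweighted in proportion to $1/\Psi(v)$, and put $\bar v=\tilde{\mathbb E}v$. The $w$-part of (15) gives $Z\|\bar v\|\lesssim1/(A\chi)$. For an independent copy $Y'$ under the reweighted law,
$$-\tilde{\mathbb E}\langle v,\partial_t\Phi_t(Y)\rangle=-\langle\bar v,\tilde{\mathbb E}\,\partial_t\Phi_t(Y)\rangle+\tfrac14\tilde{\mathbb E}\,\partial_t\big(R(Y,Y')^2\big).$$
The $t$-part of (15) therefore reads
$$\mathbb E\,\partial_th_{\mathcal L}(t,Y,\omega)+\mathrm{pen}'(t)+\tfrac Z4\tilde{\mathbb E}\,\partial_t\big(R(Y,Y')^2\big)=O(1/A).\tag{18}$$
The first term is bounded and the second is nonnegative, so the third is $O(1)$. On the other hand, $\tilde{\mathbb E}R(Y,Y')^2\ge2r^2-2\|\bar v\|^2$, and $R(Y,Y')\lesssim1+r$ by (17). With (14), this gives $r^2/(1+r)^2\lesssim1/A$. Hence $r$, $\|v\|$ and $R(Y,Y_0)$ are all $O(A^{-1/2})$.

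**The minimizers are close to $Y_0$.** By (14), we now have $R(Y,Y_0)\asymp\lambda\|Y-Y_0\|$. Optimality of $Y_0$ gives $\langle w-\Phi_t(Y_0),D_Y\Phi_t(Y_0)[Y-Y_0]\rangle\le0$. With (13),
$$\|v\|^2\ge r^2+(1-O(r))\,R(Y,Y_0)^2 .$$
Substituting this into (16) yields $\lambda\|Y-Y_0\|\lesssim1/A$.

**The three conditions.** By (13), the third term of (18) is now $O(1/A)$. By (H1), replacing $Y$ by $Y_0$ in the derivatives of $h_{\mathcal L}$ costs $O(1/A)$. So (18) and the $\omega$-part of (15) give (S1) and (S3) with error $O(1/A)$, but with $\mathbb Eh_{\mathcal L}$ and $\bar B$ in place of $h_\pi$ and $\Pi$.

For (S2), let $Y^*\in\mathbb B$ satisfy $\lambda\|Y^*-Y_0\|\le1$. Optimality of $Y$ gives $\langle\nabla_YU_{\mathcal L}(x';Y),Y^*-Y\rangle\ge0$. Replace $x'$ by $x$, and then replace $Y$ by $Y_0$ everywhere except in $v$. By (H1) and (13), the cost is $O(1/A+\|v\|)$. Taking expectations,
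$$\mathbb E\langle\nabla_Yh_{\mathcal L}(t,Y_0,\omega),Y^*-Y_0\rangle\ge\langle Z\bar v,D_Y\Phi_t(Y_0)[Y^*-Y_0]\rangle-O(A^{-1/2})\ge-O(A^{-1/2}).$$

Choose $A$ so that these errors are below $\delta/2$. By (8) and (H3), choose $E$ and $\eta$ so that passing to $\Pi$ and $h_\pi$ costs at most $\delta/2$. Then (S1)–(S3) hold.

### Step 6: the unseen labels

Let $i_1,\dots,i_m$ be the sampled indices, and put
$$\Omega_0=\{a:a_{i_1}=\dots=a_{i_m}=0\}.$$
Then $\mu(\Omega_0)\ge(1-p)^m\ge e^{-2pm}$. The indicator of $\Omega_0$ has degree at most $m$, so it is orthogonal to $\ker\Pi$.

Suppose that $\hat x$ satisfies (15), and write $Y_0(\hat x)=(y,\tau)$. By Step 5 and the Claim, $\|\omega\|\le1$, $Q\le2$ and $\lambda\ge e^{J-1}$. Integrate $s\le z+\sqrt q$ over $\Omega_0$ and apply Cauchy–Schwarz:
$$\lambda\delta\sqrt{\mu(\Omega_0)}\le\lambda\|y^\pi\mathbf 1_{\Omega_0}\|+4 .$$
Since $J\ge pm+C_3$, for large $C_3$ this implies
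$$\|y^\pi\mathbf 1_{\Omega_0}\|\ge\tfrac12\delta e^{-pm}.\tag{19}$$

Given the samples, each $\pi(a)$ with $a\in\Omega_0$ is uniform on the intersection $I_a$ of its $m$ lists, because all labels in $I_a$ have the same likelihood. The vector $y$ depends only on $\hat x$, and $\|y\|\le1$. Hence
$$\mathbb E\|y^\pi\mathbf 1_{\Omega_0}\|^2\le\mathbb E\max_{a\in\Omega}\frac1{|I_a|}.$$
Each $|I_a|-1$ is Binomial$(W-1,\eta^m)$, so the right side tends to 0 as $W\to\infty$. For large $W$, Markov's inequality shows that (19), and therefore (15), has probability at most $1/2$.

It remains to normalize. The loss $f_0$ is $O(\kappa\chi^4)$-Lipschitz and $O(\kappa\chi^4)$-smooth. We have $F(0)=O(1)$. We also have $F\ge-J-O(1)$, because $\tilde U_{\mathcal L}\ge-t$, $\mathrm{pen}(t)\ge t-J$ and $\|\bar B\|\le2$. So $f=f_0/\chi^4$ has all three properties. ∎
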